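# A Roberts Theorem for Approximately Efficient Double Auctions on Bridgeless Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In device-to-device (D2D) resource trading, users trade over local links, and designers seek truthful alternatives to the centralized Vickrey-Clarke-Groves (VCG) auction. We determine on which networks such alternatives exist when private values vary from link to link. Each user has a real, possibly negative, valuation of her own trades. It is drawn from a rich class, such as all unit-quantity or all submodular valuations. We consider deterministic dominant-strategy mechanisms that guarantee some positive fraction of the optimal gains from trade, up to an additive constant.

On every connected network without a bridge, we prove that each such mechanism is an affine maximizer: apart from ties, it maximizes the gains from trade minus a fixed penalty for each outcome, and charges VCG payments. On every connected network with a bridge, this is false. Unlike Roberts' theorem, the result needs no externalities. It also assumes neither non-bossiness nor continuity. Finally, we derive lower bounds on the messages and rounds that such mechanisms need.

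## 1 INTRODUCTION

### 1.1 Background and Motivation

Nearby mobile users can trade data allowance, energy or computation over short-range links. Gao, Courcoubetis and Duan [4] model this as a double auction on a network. They set VCG aside because it needs a central controller. In its place they combine a greedy allocation, which attains half of the optimum, with local prices that make truth-telling a Bayesian equilibrium.

In their model a user has the same unit value on all her links. In practice, the value of a connection and the cost of serving it also depend on the partner. Once these differences are private, greedy allocation can no longer be implemented in dominant strategies. Can anything else replace VCG, if we are willing to lose some efficiency?

For exactly efficient mechanisms, Green and Laffont [5] showed that only VCG payments work. Without efficiency, Roberts [14] showed that every truthful rule with at least three outcomes in its range is a weighted affine maximizer. However, his theorem lets every agent have an arbitrary value for every outcome. In a market, a user cares only about her own trades. She can then be *bossy*: she may change the allocation of others while keeping her own.

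The closest earlier characterizations avoid this difficulty in one of two ways. Lavi, Mu'alem and Nisan [10] assume a form of independence of irrelevant alternatives, and Nath and Sen [13] assume non-bossiness. Other results concern two players who divide all the items, so that one bundle determines the other [2, 3]. Christodoulou, Koutsoupias and Kovács [1] study scheduling on graphs, where each task concerns two players, as each link does here. In that setting they find useful mechanisms that are *not* affine.

Truthful local algorithms were studied by Hassidim, Mansour and Vardi [8]. Hirvonen and Ranjbaran [9] develop distributed mechanisms for single-parameter agents and ask whether truthfulness can have a real cost in locality.

### 1.2 Our Solution and Contributions

We use the fact that both ends of a link must agree on whether it is traded. Any influence on a user can therefore be passed to a neighbor. If the network has no bridge, a bossy influence can be led back to its source, where it contradicts truthfulness. This lets us switch links off consistently. We then show that the users' utilities satisfy the balanced contributions identity of Myerson [12], and we build a common potential for them, following the idea of Hart and Mas-Colell [7].

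All results concern deterministic dominant-strategy mechanisms with an approximate efficiency guarantee, however weak.

- **Characterization.** On a connected bridgeless network with a rich domain of real valuations, every such mechanism is an affine maximizer up to ties, with VCG payments. The number of users is arbitrary. We assume no non-bossiness, continuity or measurability.
- **The condition on the network is exact.** For every rich domain, the characterization fails as soon as the network has a bridge.
- **Distributed protocols.** Under the hypotheses of the characterization, no protocol that always exchanges finitely many bits computes the outcome. With unit quantities, any connected buyer-seller network requires as many rounds as its diameter. This round bound already holds for non-negative integer declarations from a large enough range.

Section 2 gives the model and the main theorem. Sections 3 to 5 develop its proof, and Section 6 treats protocols. Detailed proofs are in the appendices.

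## 2 SYSTEM MODEL

### 2.1 Problem Description

The network $G=(V,E)$ is a finite connected graph with at least one link and no loops. Each link is one possible trade, and parallel links represent several units. A *bridge* is a link whose removal disconnects $G$. In a double auction $G$ is bipartite, but the main theorem does not need this.

Let $E_u$ be the set of links at user $u$. For $S\subseteq E$, write $S_u=S\cap E_u$ and $S_{-u}=S\setminus E_u$.

The *type* of $u$ is a valuation $w_u:2^{E_u}\to\mathbb R\cup\{-\infty\}$ with $w_u(\emptyset)=0$. Bundles of finite value are *feasible*. Every single link is feasible, and so is every subset of a feasible bundle. A seller's valuation is minus her cost. The gains from trade of an outcome $S\subseteq E$, and their optimum, are
$$w(S)=\sum_{u}w_u(S_u),\qquad \mathrm{OPT}(w)=\max_{S\subseteq E}w(S)\ge 0 .$$
We write $\mathrm{OPT}^H$ for the maximum over $S\subseteq H$.

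We use two operations on valuations.

- To *raise the bid* on $e$ by $s\in\mathbb R$ is to add $s$ to the value of every bundle containing $e$.
- To *make $e$ exclusive* is to give value $-\infty$ to every bundle strictly containing $\{e\}$.

A domain $\prod_u D_u$ is *rich* if each $D_u$ is nonempty and closed under both operations. For example, each $D_u$ may be any of the following.

1. All *unit-quantity* valuations, in which only the empty set and single links are feasible. This is the allocation problem of [4] with unit demands and supplies, and with link-dependent values and costs.
2. All valuations that are submodular on their feasible bundles. These include additive values with a private cap on quantity.
3. All valuations.

As in Roberts' theorem, values may have either sign.

### 2.2 Double Auction Mechanisms

A deterministic mechanism maps declarations $w$ to an outcome $S(w)$ and real payments $p_u(w)$. We require two properties.

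- **(E1) Truthfulness.** Whatever the others declare, a user maximizes her value minus her payment by declaring her true type.
- **(E2) Approximate efficiency.** There are constants $\rho\in(0,1]$ and $C\ge0$ such that $w(S(w))\ge\rho\,\mathrm{OPT}(w)-C$ for all $w$.

The constants may depend on the network in any way. We do not require individual rationality or budget balance.

A *penalty* is a function $\kappa:2^E\to\mathbb R\cup\{+\infty\}$ that vanishes at $\emptyset$ and is finite on single links. For $H\subseteq E$ put
$$\Phi^H(w)=\max_{S\subseteq H}\big(w(S)-\kappa(S)\big),\qquad \Phi=\Phi^E .$$

*Definition 1.* A mechanism is an *affine maximizer* with penalty $\kappa$ if $S(w)$ maximizes $w(S)-\kappa(S)$ whenever the maximizer is unique.

**Theorem 1.** *Let $G$ be connected and let the domain be rich.*

*(a) If $G$ has no bridge, every deterministic mechanism satisfying (E1) and (E2) is an affine maximizer. Its payments are of VCG form: there are functions $h_u$ such that, at every profile,*
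$$w_u(S_u(w))-p_u(w)=\Phi(w)+h_u(w_{-u}).$$

*(b) If $G$ has a bridge, some deterministic mechanism satisfies (E1) and (E2), with $\rho=1$, and is not an affine maximizer.*

For unit quantities the converse of (a) is immediate. Maximizing $w(S)-\kappa(S)$ with VCG payments is truthful for every penalty. Comparison with the empty set and the best single link gives (E2) with $\rho=1/|E|$.

## 3 MENUS AND THE SPREAD OF INFLUENCE

### 3.1 Utility Functions

We begin with the standard taxation principle. Fix $w_{-u}$. By (E2), user $u$ always receives a feasible bundle. By (E1), her payment depends only on that bundle. She thus faces a *menu* of prices $P_u(T)$, with price $+\infty$ for bundles she never receives, and she receives a best bundle from it.

By (E2) she receives $\emptyset$ when all her bids are low enough, so we may normalize $P_u(\emptyset)=0$. She receives $\{e\}$ when $e$ is exclusive and its bid is high enough, so $P_u(\{e\})$ is finite. We call an outcome rule with such menus a *menu system*.

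Let $U_u(w)=\max_T(w_u(T)-P_u(T))$ be her utility. Let $U_u^{\neg e}$ be the same maximum over bundles without $e$. The *margin* of $e\in E_u$ is the finite number
$$\mu_{u,e}=\max_{T\ni e}\big(w_u(T)-P_u(T)\big)-U_u^{\neg e}.$$
Raising her bid on $e$ by $s$ adds $s$ to this margin. The link is traded if the margin is positive and is not traded if it is negative. With $x^+=\max(x,0)$, we have
$$U_u=U_u^{\neg e}+\mu_{u,e}^+, \tag{1}$$
$$\mu_{u,e}=w_u(\{e\})-P_u(\{e\})-U_u^{\neg e}\quad\text{if $e$ is exclusive for $u$.} \tag{2}$$

Efficiency gives two bounds:
$$U_u\le |E|\,(\mathrm{OPT}+C),\qquad \mathrm{OPT}\le \frac{\mathrm{OPT}^{E_{-u}}+C}{\rho}+|E|\,U_u. \tag{3}$$
For the first, lower all her bids by any $\lambda>\mathrm{OPT}+C$. Every outcome involving her then has gains below $-C$, so her utility falls to zero. For the second, lower them by any $\lambda>U_u$. She then trades nothing, so by (E2) the new optimum is at most $(\mathrm{OPT}^{E_{-u}}+C)/\rho$. In both cases no value has dropped by more than $|E|\lambda$.

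### 3.2 Removing Ties

Choose nonempty countable sets $O_u\subseteq D_u$. Let $\Lambda\subset\mathbb R$ be the rational span of $1$ and of all finite values of these valuations. Let $Z_u$ be the closure of $O_u$ under making links exclusive and changing bids by elements of $\Lambda$. For a vector $\xi=(\xi_{u,e})$, let $Z_u+\xi$ consist of these valuations with each bid raised by $\xi_{u,e}$.

**Lemma 1.** *Given a mechanism satisfying (E1) and (E2) on a rich domain, there are a vector $\xi$ and a menu system satisfying (E2) with the following properties.*

1. *The types of $u$ are the disjoint union of the original types $O_u$ and the perturbed types $Z_u+\xi$.*
2. *When all types are original, the outcomes, utilities and margins are those of the given mechanism.*
3. *A user of perturbed type never has a zero margin.*

The proof is in Appendix A. A *regular system* is a menu system on the types $Z_u+\xi$ that satisfies (E2) and has no zero margin. In it, a link is traded exactly when its margin at either end is positive. In a regular system all bid changes are taken from the dense set $\Lambda$.

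### 3.3 Passing Influence along a Link

Any one link can reveal a difference between two menus.

**Lemma 2.** *Fix a user $y$, a link $h\in E_y$ and two menus for $y$. Suppose a valuation has different utilities under the two menus. By making $h$ exclusive and lowering other bids, if necessary, we obtain a valuation whose two margins for $h$ differ.*

Put $\beta(B)=(B+C)/\rho+|E|\big(|E|(B+C)+1\big)$.

**Lemma 3.** *In a regular system, let two profiles differ only in the type of $u$, and let both have $\mathrm{OPT}\le B$. Let $y\ne u$ and $h\in E_y$.*

*(a) If $U_y$ differs between the profiles, we can change the type of $y$, identically in both, so that $h$ is traded in exactly one and $\mathrm{OPT}\le\beta(B)$ in both. It suffices to make $h$ exclusive, change the bid on $h$, and lower other bids, each as needed.*

*(b) If $h$ is traded in exactly one profile, then $U_y$ differs between them, after lowering her bid on $h$ in both if necessary.*

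Both lemmas are proved in Appendix A. They hold on every network.

### 3.4 Switching Links Off

A bid that is too low to be accepted could still act as a signal that changes other trades. Without bridges this cannot happen.

**Proposition 1.** *Consider a regular system on a bridgeless network. Fix $H\subseteq E$ and a profile $w$. Once every link outside $H$ has been lowered far enough, at one end or both, the outcome, the utilities and the margins of links in $H$ become constant. Denote them by $S^H(w)\subseteq H$, $U_u^H(w)$ and $\mu^H_{u,e}(w)$.*

*They are unchanged by changing a bid outside $H$, by making a link outside $H$ exclusive, or by changing the type of a user with no link in $H$. Moreover,*
$$U_u^H=U_u^{H-e}+(\mu^H_{u,e})^+\qquad(e\in H_u). \tag{4}$$

The idea is to carry any influence of a low bid on $f$ back to its sender along a path that avoids $f$. Appendix B gives the details.

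Any finite set of profiles can be lowered outside $H$ by one common amount. The following facts therefore carry over from the regular system.

- **(F1)** The margins $\mu^H_{u,e}$ are nonzero, and they are positive exactly when $e\in S^H$. Raising the bid of $u$ on $e$ adds the same amount to $\mu^H_{u,e}$. Also $w(S^H)\ge\rho\,\mathrm{OPT}^H-C$.
- **(F2)** If $e\in H$ is exclusive for $u$, then $\mu^H_{u,e}=w_u(\{e\})-U_u^{H-e}-\pi$, where $\pi$ does not depend on her bids.
- **(F3)** If $T=S^H_u(w)$, then $U_u^H(w'_u,w_{-u})\ge U_u^H(w)+w'_u(T)-w_u(T)$ for every type $w'_u$.

## 4 BALANCED CONTRIBUTIONS

Under VCG, the effect of one user's departure on another's utility is symmetric in the two users. We recover this symmetry whenever they are joined by links that are switched off.

**Proposition 2.** *In a regular system on a bridgeless network, suppose distinct users $u$ and $y$ are joined by a path in $E\setminus H$. Then, at every profile,*
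$$U_u^H+U_y^{H_{-u}}=U_y^H+U_u^{H_{-y}}. \tag{5}$$

For a path of one link, we switch the link on and measure the least total bid at which it is traded. This number moves one for one with the utility of either endpoint, which gives (5). For longer paths, induction produces a function that is convex in a bid of $u$, concave in a bid of $y$, and has only two possible slopes in each. Such a function must be separable. The proof is in Appendix C.

## 5 CONSTRUCTION OF THE PENALTY

### 5.1 Networks without a Bridge

**Proposition 3.** *For every regular system on a bridgeless network there is a penalty $\kappa$ such that*
$$U_u^H=\Phi^H-\Phi^{H_{-u}}\qquad\text{for all $H$ and $u$.}$$

We construct $\kappa(H)$ by induction on $|H|$. Each user with a link in $H$ supplies a candidate $U_u^H+\Phi^{H_{-u}}$ for $\Phi^H$. Proposition 2 shows that the candidates agree across links outside $H$. To compare them across a link of $H$, we again go around that link. Only one outcome, $H$ itself, is then left to be priced. The proof is in Appendix D.

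Appendix E completes Theorem 1(a). It restores the original types and shows that $\kappa$ does not depend on the countable sets chosen in Lemma 1.

### 5.2 Networks with a Bridge

We now prove Theorem 1(b). Let a bridge $e$ separate the users into $X$ and $Y$. Let $b_X$ be the largest total value of the users in $X$ when $e$ is traded, minus their largest total value when it is not. Define $b_Y$ likewise. Trade $e$ exactly when
$$\lfloor b_X\rfloor+\lfloor b_Y\rfloor\ge0,$$
and let each side choose its other trades optimally given this decision.

The condition is equivalent to $b_X+\lfloor b_Y\rfloor\ge0$. So side $X$ maximizes its total value plus a bonus $\lfloor b_Y\rfloor$ for trading $e$. Its members cannot affect the bonus, so VCG payments within $X$ are truthful. The same holds for $Y$. The loss from the optimum is less than $1$, which gives (E2).

Now fix any penalty. By changing bids, choose a profile that has a unique maximizer and satisfies $0<b_X+b_Y<1$. Raise one bid on $e$ and lower the other by the same amount. This changes no $w(S)$. Yet $e$ is traded when $b_X=0$ and is not traded when $b_X$ is slightly negative. Hence the mechanism is not an affine maximizer. ∎

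## 6 EXTENSION TO DISTRIBUTED PROTOCOLS

### 6.1 Bids Cannot Be Rounded

With single-parameter agents, bids can be discretized at a small loss while keeping truthfulness [9]. Section 5.2 does the same across a bridge. Without bridges it is impossible.

**Corollary 1.** *Under the hypotheses of Theorem 1(a), the outcome is not determined by the transcript of any deterministic protocol that always exchanges finitely many bits.*

*Proof.* Fix a link $e=uv$, and put $k=\kappa(\{e\})$. Let the two values for $\{e\}$ be $s$ and $k-s'$, with $s,s'\in[0,1]$. Lower all other bids until only $\emptyset$ and $\{e\}$ can be maximizers.

There are countably many transcripts, so two inputs $(s_1,k-s_1)$ and $(s_2,k-s_2)$ with $s_1<s_2$ share one. By the rectangle property of protocols, $(s_1,k-s_2)$ and $(s_2,k-s_1)$ share it too. But $e$ is traded at the second of these and not at the first. ∎

### 6.2 Number of Rounds

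In each synchronous round, a user may send messages of any length to her neighbors. At the end she must know which of her links are traded. The next result needs neither negative values nor the absence of bridges.

**Corollary 2.** *For every connected buyer-seller network and all $\rho,C$, there is $K_0$ with the following property. Suppose quantities are one, and values and costs are link-dependent integers in $\{0,\dots,K\}$, where $K\ge K_0$. In any deterministic mechanism satisfying (E1) and (E2), every user can, at some profile, change whether any given link is traded. The mechanism therefore needs at least $\operatorname{diam}(G)$ rounds.*

The proof, in Appendix F, combines Lemmas 1 and 3. The bound is exact, because after $\operatorname{diam}(G)$ rounds every user can run VCG.

Both truthfulness and determinism matter. Without incentives, a $(1-\varepsilon)$-optimal weighted matching can be found deterministically in $\tilde O(\log^2\Delta+\log^*|V|)$ rounds, for fixed $\varepsilon$ and maximum degree $\Delta$ [6]. With randomness, one can form clusters independently of the bids, cutting each link with probability at most $\varepsilon$ and obtaining radius $O(\varepsilon^{-1}\log|V|)$ with high probability [11]. For unit quantities, VCG within the clusters is truthful and keeps a $1-\varepsilon$ fraction of the optimum in expectation.

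## 7 CONCLUSIONS

For rich domains of real valuations, deterministic truthfulness and approximate efficiency force affine maximization on exactly the connected networks that have no bridge. In such a D2D market, a designer who gives up efficiency gains only the choice of fixed penalties.

The characterization uses link-dependent values of either sign on both sides of the market. It does not cover the link-independent Bayesian model of [4], or randomized mechanisms. Two questions remain open here: an exact characterization for non-negative declarations, and a round lower bound for distributions over deterministic truthful mechanisms.

## A PROOFS OF LEMMAS 1–3

### A.1 Lemma 1

Treat the elements of $O_u\sqcup Z_u$ as labels. For $\xi$ with entries in $[0,1]$, run the mechanism with labels from $O_u$ declared unchanged and labels from $Z_u$ raised by $\xi$.

Enumerate all triples consisting of a profile of labels, a user $u$ whose label is in $Z_u$, and a link $e\in E_u$. The margin $\mu_j(\xi)$ of the $j$-th triple equals $\xi_{u,e}$ plus a function of the other entries of $\xi$.

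Given $n$, take any integer $N>2n$. Draw the entries of $\xi$ independently and uniformly from $\{1/N,\dots,1\}$. Then
$$\Pr\big(|\mu_j(\xi)|<2^{-j-2}\big)\le2^{-j-1}+1/N.$$
These probabilities sum to less than $1$ over $j\le n$. So some $\xi^n$ satisfies $|\mu_j(\xi^n)|\ge2^{-j-2}$ for all $j\le n$.

There are countably many profiles of labels. Pass to a diagonal subsequence along which $\xi^n$ converges to some $\xi$, each outcome is eventually constant, and each price converges in $[-\infty,+\infty]$. By (3), the price of a bundle that is feasible for some label stays bounded below. Give all other bundles price $+\infty$.

Optimality of the received bundles and (E2) pass to the limit. Single links have finite limit prices, by (E2) applied to a perturbed type with a high exclusive bid. Hence the margins converge, and each limit $\mu_j$ is nonzero. Profiles of original types never depended on $\xi$. ∎

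### A.2 Lemma 2

Suppose the two margins agree for the given valuation, and also after $h$ is made exclusive. By (1), the two values of $U_y^{\neg h}$ differ. By (2), the two prices of $\{h\}$ then differ. Keep $h$ exclusive and lower the other bids until $U_y^{\neg h}=0$ under both menus. By (2), the margins now differ. ∎

### A.3 Lemma 3

(a) Apply Lemma 2 to the two menus of $y$. Then change her bid on $h$ so that one margin lies in $(0,1]$ and the other is negative. Now $h$ is traded in exactly one profile. Neither value of $U_y^{\neg h}$ has increased, so both utilities are at most $|E|(B+C)+1$. Since $\mathrm{OPT}^{E_{-y}}\le B$ still holds, (3) gives $\mathrm{OPT}\le\beta(B)$.

(b) The two values of $\mu_{y,h}^+$ differ. By (1), either $U_y$ differs or $U_y^{\neg h}$ differs. In the second case, lower the bid on $h$ until both margins are negative. ∎

## B PROOF OF PROPOSITION 1

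For a link $f$, define
$$\gamma_f(w)=\sum_{x\text{ an end of }f}\ \max_{T\ni f\text{ feasible}}\big(w_x(T)-w_x(T-f)\big).$$
Then $w(S)\le w(S-f)+\gamma_f(w)$ whenever $f\in S$. The number $\gamma_f$ does not increase if we lower a bid, change a bid on another link, or make a link exclusive.

Let $L(B)=\beta^{(|V|)}(B)+C+1$, where $\beta^{(k)}$ is the $k$-fold iterate of $\beta$.

### B.1 A Low Bid Has No Influence

*Claim.* Suppose $w,w'$ differ only in the values that one end $u$ of $f$ gives to bundles containing $f$. Suppose both satisfy $\mathrm{OPT}\le B$ and $\gamma_f\le-L(B)$. Then $U_y(w)=U_y(w')$ for all $y$.

By (E2), $f$ is traded in neither profile. User $u$ faces the same menu in both, so her utility is the same.

Suppose $U_y$ differs for some $y\ne u$. Since $f$ is not a bridge, there is a simple path from $y$ to $u$ avoiding $f$. Apply parts (a) and (b) of Lemma 3 alternately along it. We obtain two profiles in which the last link $h$ of the path is traded in exactly one. They still differ only at $u$, whose two types have not changed.

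Both profiles satisfy $\mathrm{OPT}\le\beta^{(|V|)}(B)$ and $\gamma_f\le-L(B)$, so neither trades $f$. User $u$ thus receives two bundles from the same menu, and her two types agree on these bundles. Both bundles are therefore optimal for either type. Exactly one contains $h$, so $\mu_{u,h}=0$. This contradicts regularity and proves the claim.

### B.2 Utilities and Margins on $H$

Call a profile *deep for $H$* if $\gamma_f\le-L(\mathrm{OPT}^H)$ for every $f\notin H$. At such a profile $\mathrm{OPT}=\mathrm{OPT}^H$, and only links of $H$ are traded.

Take two deep profiles obtained from $w$ by changing bids outside $H$. Each can be lowered to their coordinatewise minimum, one bid at a time. By the claim, they have the same utilities. This defines $U^H(w)$.

The claim also shows that making a link outside $H$ exclusive leaves $U^H$ unchanged. If a user has no link in $H$, make all her links exclusive. Any two of her types then differ only by bid changes in $\Lambda$, so her type is irrelevant.

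Now let $e\in H_u$. Choose $s\ge0$ with
$$\rho\big(w(\{e\})+s\big)-C>\mathrm{OPT}^{H-e}(w),$$
and let $w^s$ be $w$ with the bid of $u$ on $e$ raised by $s$. Let $\tilde w$ be obtained from $w$ by lowering links outside $H$ so far that it would remain deep after this raise.

Lowering her bid on $e$ far enough makes $\tilde w$ deep for $H-e$. Hence $U_u^{\neg e}(\tilde w)=U_u^{H-e}(w)$. Raising that bid by $s$ forces $e$ to be traded, by (E2). Hence (1) gives
$$\mu_{u,e}(\tilde w)=U_u^H(w^s)-U_u^{H-e}(w)-s.$$
So the margins are eventually constant and have the same invariances as the utilities. Their signs determine the outcome, and (4) follows from (1). ∎

## C PROOF OF PROPOSITION 2

We use induction on the length of a simple path from $u$ to $y$, for all $H$ and all profiles together.

### C.1 Paths of One Link

Let $e\notin H$, and make $e$ exclusive at both ends. This changes no utility on a subset of $H$. Let $s$ and $t$ be the two values for $\{e\}$. Varying only the bids on $e$, define
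$$r_e=\inf\{s+t:\ e\in S^{H+e}\}.$$
The set is nonempty. By (F1), it is bounded below by $-\mathrm{OPT}^H-C$. So $r_e$ is finite.

Let $x$ be the end whose value is $s$. By (F2), the link is traded exactly when $s>U_x^H+\pi(t)$, where $\pi(t)$ does not depend on the bids of $x$. Since $s$ ranges over a dense set, $r_e=U_x^H+\inf_t(t+\pi(t))$. The same argument applies at the other end. Thus, for either end $x$,
$$r_e-U_x^H\ \text{ does not depend on the bids of }x. \tag{6}$$

Now let $e=uy$. Lower the bids of $u$ on $H$ until her links are switched off, and then do the same for $y$. By (6) and Proposition 1, $r_e$ falls first by $U_u^H$ and then by $U_y^{H_{-u}}$. Making the same changes in the opposite order, it falls by $U_y^H$ and then by $U_u^{H_{-y}}$. This proves (5).

### C.2 A Fact about Hinges

A *hinge* is a real-valued function $a\mapsto\max(c_0,a+c_1)$, where $c_0,c_1\in\mathbb R\cup\{-\infty\}$. A finite-valued supremum of hinges is a hinge. So is a finite-valued pointwise limit, as we see by passing to a subsequence on which the coefficients converge.

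*Claim.* Let $F:\Lambda^2\to\mathbb R$. If $F(\cdot,b)$ is a hinge for every $b$, and $-F(a,\cdot)$ is a hinge for every $a$, then $F$ is a function of $a$ plus a function of $b$.

The function $F$ is Lipschitz, so it extends to $\mathbb R^2$ with the same properties. Suppose that $D(a)=F(a,b_1)-F(a,b_2)$ is not constant for some $b_1<b_2$. Then on some open interval $I$, one of $F(\cdot,b_1)$ and $F(\cdot,b_2)$ has slope $1$ and the other has slope $0$.

We have $0\le D\le b_2-b_1$ everywhere. Both inequalities are strict on $I$, because $D$ is strictly monotone there. So for $a\in I$ the corner of $F(a,\cdot)$ lies in $(b_1,b_2)$, and
$$F(a,b)=\min\{F(a,b_1),\ F(a,b_2)+b_2-b\}\qquad(b_1\le b\le b_2).$$
Choose $a^*\in I$ and $b^*=b_2-D(a^*)$. For $b=b^*$ the two terms cross at $a^*$ with different slopes. So $F(\cdot,b^*)$ is not convex, a contradiction.

### C.3 Longer Paths

Let the path begin with $e=uv$ and end with $h=zy$, where possibly $v=z$. Let $d^H$ be the left side of (5) minus the right side.

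*Removing the links at $v$ and $z$.* For an ordering $(x_1,x_2,x_3)$ of $u,v,y$, put
$$\Sigma(x_1,x_2,x_3)=U_{x_1}^H+U_{x_2}^{H_{-x_1}}+U_{x_3}^{(H_{-x_1})_{-x_2}}.$$
By induction, exchanging $v$ with an adjacent entry does not change $\Sigma$. Therefore
$$d^H=\Sigma(u,y,v)-\Sigma(y,u,v)=\Sigma(v,u,y)-\Sigma(v,y,u)=d^{H_{-v}}.$$
The same argument applies to $z$. So we may assume that $H$ has no link at $v$ or $z$. Make $e$ and $h$ exclusive at both ends.

*Obtaining two hinges.* Let $a$ be a change in one bid of $u$ on $H$, and let $b$ be a change in one bid of $y$ on $H$. Let $s$ and $t$ be the values of $u$ and $v$ for $\{e\}$.

User $v$ has no other link in $H+e$. So $U_v^{H+e}=(t-\theta)^+$, where $\theta=\theta(s,a,b)$ does not depend on $t$. The rest of the path joins $v$ to $y$ outside $H+e$. By induction,
$$U_y^H+(t-\theta)^+=U_y^{H+e}+U_v^{(H+e)_{-y}}.$$
The first term on the right is a hinge in $b$, by (4). The second does not depend on $b$.

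Subtract $s+t$ and let $t\to\infty$. This shows that $U_y^H-s-\theta$ is a hinge in $b$. Since $\inf_s(s+\theta)=r_e$, taking the supremum over $s$ shows that $U_y^H-r_e$ is a hinge in $b$. By symmetry, $U_u^H-r_h$ is a hinge in $a$.

By (6), we can write $r_e=U_u^H+q(b)$ and $r_h=U_y^H+q'(a)$. Hence
$$F=U_u^H-U_y^H-q'(a)+q(b)$$
satisfies the hypotheses of C.2.

*Conclusion.* At every profile, $U_u^H-U_y^H$ thus has zero mixed difference in any one bid of $u$ and any one bid of $y$. By telescoping, the same holds when each user changes all her bids on $H$. Choose the changes that switch off their links. The resulting mixed difference is $d^H$, so $d^H=0$. ∎

## D PROOF OF PROPOSITION 3

The case $H=\emptyset$ is trivial. Let $H\neq\emptyset$, and suppose $\kappa$ has been defined and the identity proved for all proper subsets of $H$.

Call $u$ *active* if $H_u\ne\emptyset$. For such a user put $W_u=U_u^H+\Phi^{H_{-u}}$. By (4) and induction,
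$$W_u=\Phi^{H-e}+(\mu^H_{u,e})^+\qquad(e\in H_u). \tag{7}$$

### D.1 All Active Users Have the Same $W$

Call the connected components of $(V,E\setminus H)$ *groups*. Let $u,y$ be active users in one group. Substituting the induction hypothesis in (5) gives $W_u=W_y$. Write $W_A$ for this common function on a group $A$.

As $G$ is connected, it remains to prove $W_u=W_v$ when $e=uv\in H$ joins two different groups. Since $e$ is not a bridge, the links of $H-e$ connect all the groups. In particular $|H|\ge2$, so $\kappa(\{e\})$ is already defined and finite.

Say that $e$ is *dominant* at $w$ if
$$w(\{e\})-\kappa(\{e\})>\Phi^{H-e}(w).$$
Raising bids on $e$ and lowering other bids preserve dominance.

*Claim.* Let $e$ be dominant at $w$, and let $w'$ result from raising the bid of $u$ on $e$ by $s\ge0$. Then $W_A(w')=W_A(w)+s$ for every group $A$.

The group of $u$ meets some link $f\in H-e$. By (7), $W_u\ge\Phi^{H-f}>\Phi^{H-e}$ at $w$. So $\mu^H_{u,e}(w)>0$, and the claim holds for this group.

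Suppose it holds for a group $A$, at all dominant profiles. Let $f\in H-e$ join $A$ to a user $y$ in another group. By dominance, every maximizer in $\Phi^{H-f}(w)$ contains $e$, so
$$\Phi^{H-f}(w')=\Phi^{H-f}(w)+s.$$
By (7) at the end of $f$ in $A$, the link $f$ is traded at $w$ exactly when it is traded at $w'$. This remains true after lowering the bid of $y$ on $f$ in both profiles by any $\delta\ge0$ in $\Lambda$. Hence $(\mu^H_{y,f})^+$ is the same at $w$ and $w'$. By (7), the claim holds for the group of $y$. It therefore spreads to all groups.

The same claim holds for the bid of $v$. Now fix everything except the two bids on $e$. Comparing two dominant profiles with their coordinatewise maximum shows that $W_u-w(\{e\})$ is constant on dominant profiles. By (7), so is $\mu^H_{u,e}-w(\{e\})$.

This last difference does not depend on the bid of $u$, and raising that bid makes $e$ dominant. So $\mu^H_{u,e}=w(\{e\})+c_u$ for all bids on $e$, with $c_u$ constant. Likewise $\mu^H_{v,e}=w(\{e\})+c_v$. The two margins always have the same sign, and $w(\{e\})$ ranges over a dense set. Thus $c_u=c_v$, and (7) gives $W_u=W_v$.

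### D.2 The Penalty of $H$

Write $W$ for the common function, and put $\Phi^-=\max_{e\in H}\Phi^{H-e}$. By (7), $W\ge\Phi^-$, with strict inequality exactly when $S^H=H$.

If the inequality is never strict, set $\kappa(H)=+\infty$, so that $W=\Phi^H$. This cannot happen when $H$ is a single link.

Otherwise, choose $w$ with $W(w)>\Phi^-(w)$, and set $\kappa(H)=w(H)-W(w)$. This is finite, because $H$ is traded at $w$. We show that
$$W(w')\ge w'(H)-\kappa(H)\quad\text{for every }w'. \tag{8}$$

We may assume $w'(H)$ is finite. Raise all bids on $H$ in $w'$ to obtain a profile $w''$ with
$$w''_u(H_u)-w''_u(T)\ge w_u(H_u)-w_u(T)\qquad\text{for all $u$ and $T\subseteq H_u$.}$$
Move from $w$ to $w''$ one user at a time. No difference between the gains of $H$ and the gains of a subset decreases. So every intermediate profile $\hat w$ satisfies $\hat w(H)-\kappa(H)>\Phi^-(\hat w)$.

Inequality (8) holds at $w$. Whenever it holds at an intermediate profile, all of $H$ is traded there. It then holds at the next profile, by (F3) if the changing user is active and by Proposition 1 if she is not. So it holds at $w''$.

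Finally, lower the bids back to $w'$. By (7), lowering one bid by $\lambda$ reduces $W$ by at most $\lambda$. It reduces the gains of $H$ by exactly $\lambda$. This proves (8).

If $W(w')>\Phi^-(w')$, exchanging the roles of $w$ and $w'$ gives equality in (8). Therefore, at every profile $w'$,
$$W(w')=\max\{\Phi^-(w'),\ w'(H)-\kappa(H)\}=\Phi^H(w').$$
This is the required identity for active users. For the other users, both sides of it are zero. ∎

## E PROOF OF THEOREM 1(a)

### E.1 Restoring the Original Types

Take the menu system of Lemma 1, and the penalty that Proposition 3 gives for its perturbed types. For fixed $w_{-u}$, the function $U_u^*=\Phi-\Phi^{E_{-u}}$ is the utility from the menu
$$P_u^*(T)=\Phi^{E_{-u}}(w)-\max_{S:\,S_u=T}\Big(\sum_{y\ne u}w_y(S_y)-\kappa(S)\Big).$$
This menu gives $\emptyset$ price zero and single links finite prices. Its margin for $e$ is
$$\mu^*_e=\max_{S\ni e}\big(w(S)-\kappa(S)\big)-\max_{S\not\ni e}\big(w(S)-\kappa(S)\big),$$
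which is the same at both ends of $e$.

For $J\subseteq V$, call $u$ *settled for $J$* if $U_u=U_u^*$ whenever the users of $J\setminus\{u\}$ have original types and all others, including $u$, have perturbed types. The utility from a fixed menu is continuous in the user's bids, and perturbed bids are dense. So for a settled user the two menus give equal utilities for all her types and all real changes of her bids. By (1), they also give equal margins.

We show by induction on $|J|$ that everyone is settled for $J$. Proposition 3 gives the case $J=\emptyset$. For $J\ne\emptyset$, each $z\in J$ is settled for $J$, since the condition is the same as for $J\setminus\{z\}$.

Suppose $z$ is settled for $J$, and $h=yz$ is a link with $y\notin J$. Consider profiles whose original types are exactly those of $J$. The link $h$ is traded when $\mu_h^*>0$ and is not traded when $\mu_h^*<0$. Varying the bid of $y$ on $h$ over its dense range gives $\mu_{y,h}=\mu_h^*$ for all her perturbed types. By Lemma 2, $y$ is settled. Since $G$ is connected, everyone is settled.

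Taking $J=V$, the given mechanism satisfies
$$U_u=\Phi-\Phi^{E_{-u}},\qquad \mu_{u,e}=\mu_e^*\qquad\text{on }\textstyle\prod_uO_u. \tag{9}$$

### E.2 One Penalty for All Profiles

For each outcome $S$ that is feasible under some profile, fix such a profile $w^S$. The penalties of other outcomes are irrelevant. From now on, let $O_u$ always contain each $w^S_u$ and all valuations obtained from it by rational bid changes.

On the rational bid changes of $w^S$, the function $\Phi$ is determined by the mechanism. Indeed, $\Phi=0$ when all bids are low enough, and by (9) a change of type by $u$ changes $\Phi$ and $U_u$ equally.

Let $w_\lambda$ result from $w^S$ by raising all bids on $S$ and lowering all other bids by the integer $\lambda$. Then
$$-\kappa(S)=\lim_{\lambda\to\infty}\big(\Phi(w_\lambda)-w_\lambda(S)\big).$$
So $\kappa(S)$ does not depend on which further types the sets $O_u$ contain. Since any profile can be added to them, (9) holds on the whole domain with one penalty.

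If the maximizer is unique, then $\mu_e^*$ is positive on its links and negative on all others. The mechanism therefore selects it. The payment formula follows from (9) by undoing the normalization $P_u(\emptyset)=0$. ∎

## F PROOF OF COROLLARY 2

Suppose the statement fails for arbitrarily large $K$. There are finitely many pairs of a user and a link. So for one pair $(u,h)$ and arbitrarily large $K$, some mechanism satisfying (E1) and (E2) decides $h$ independently of the declaration of $u$. By restriction, such a mechanism exists for every $K$.

Repeat the construction of Appendix A.1 with $\Lambda=\mathbb Q$, using only perturbed labels, namely all rational unit-quantity valuations. At a stage with grid size $N$, use the mechanism for $K=2N^2$. On link $e$, a user $x$ with label $c$ declares
$$\text{the value }N^2+N\big(c(\{e\})+\xi_{x,e}\big)\quad\text{or the cost }N^2-N\big(c(\{e\})+\xi_{x,e}\big),$$
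according to whether she buys or sells. Remove the offset $\pm N^2$ from each link price and divide by $N$. The offsets cancel in the gains from trade, so the rescaled mechanism satisfies (E1) and (E2).

For any finite set of labels, these declarations are integers in $[0,2N^2]$ when $N$ is a large enough factorial. Each step of Appendix A.1, including the normalization of a menu and its bound (3), uses finitely many labels. So we may take $N$ to be a large enough factorial at each stage. The limit is a regular system in which $u$ cannot change whether $h$ is traded.

Take a shortest path from $u$ to the nearer end of $h$, followed by $h$. By changing her bid on its first link, $u$ can change whether that link is traded. Apply parts (b) and (a) of Lemma 3 at each later user until $h$ is reached. This gives two profiles that differ only at $u$, with $h$ traded in exactly one, a contradiction.

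Finally, choose users $u,y$ at distance $\operatorname{diam}(G)$ and a link $h$ at $y$. The output of $y$ depends on the declaration of $u$, which cannot reach her in fewer than $\operatorname{diam}(G)$ rounds. ∎
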